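\documentclass[11pt,twoside]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Disparity-based posteriors in controlled branching processes:
asymptotic normality via a pointwise bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short proof of the Bernstein--von Mises theorem of Gonz\'alez, Minuesa, del Puerto and Vidyashankar for disparity-based posteriors in controlled branching processes, and of the resulting efficiency of the posterior mean and mode. We show that the difference between the rescaled posterior density and its Gaussian limit is uniformly negligible relative to one explicit weight. Convergence in $L^1$, in $L^1$ with a first moment, and in the supremum norm are all read off from this bound. The proof splits no integral and uses no theorem on passing to the limit under the integral sign. It requires neither derivatives of the prior nor growth conditions on the process.
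\end{abstract}

\section{Introduction}\label{sec:intro}

Branching processes describe populations whose members reproduce independently according to a common law. In a controlled branching process (CBP), a random mechanism decides how many individuals reproduce in each generation, which accommodates phenomena such as migration (see the monograph \cite{CBP}). Likelihood inference on the offspring law is sensitive to outliers, and one remedy is to use a disparity in the sense of \cite{Lindsay} in place of the log-likelihood. This was done for frequentist estimation in CBPs in \cite{MDE}, for Bayesian inference with independent data in \cite{HV}, and for Bayesian inference in CBPs by Gonz\'alez, Minuesa, del Puerto and Vidyashankar \cite{GMPV}. The main result of the last paper, its Theorem~4, says that the rescaled disparity-based posterior converges almost surely to a normal law on the set of unbounded growth. Its Theorems~5--7 add uniform convergence of the density and the efficiency of the posterior mean and mode.

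Posterior normality has a long history; see \cite{BY} and \cite{GR} for independent observations, \cite{HJ} for stochastic processes, and \cite{CH} for general criterion functions. The usual proof, followed in \cite{GMPV}, splits the domain of integration, applies dominated convergence in the centre, and bounds the tails. The shortest version known to us is that of Miller \cite[Theorem~4]{Miller}. It consists of a pointwise limit, the construction of a sequence of dominating functions, a check that these functions and their integrals converge, the generalized dominated convergence theorem, and Scheff\'e's lemma. It assumes a cubic bound on the Taylor remainder, which is not available in \cite{GMPV}, and it treats neither moments nor the supremum norm. Recently, Lee and Song \cite{LS}, working with time series, replaced the cubic bound by convergence of the Hessian within the same scheme. Brunel \cite{Brunel} dispensed with smoothness of the likelihood by assuming log-concavity, which disparity-based posteriors need not have.

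The present paper replaces this scheme by a single inequality, Theorem~\ref{thm:bound}. Its two ingredients, Taylor's formula and separation of the minimum, are those of Laplace's method. Our weight is modelled on the classical dominating functions, and we argue along a fixed sample path as in \cite{GMPV} and \cite{Miller}. What changes is that the weight bounds the \emph{error}, with a factor tending to zero, as in non-uniform local limit theorems for sums \cite[Chapter~VII]{Petrov}. A bound of this form can be checked by the familiar device of testing uniform convergence along a sequence of points, and here the check takes a few lines. It stands in for the pointwise limit, the domination and both convergence theorems, and it does not have to be repeated when the norm changes.

Section~\ref{sec:model} recalls the model and the one fact about it that we need. Section~\ref{sec:method} defines the estimators. Section~\ref{sec:asymptotic} states the results, which cover Theorems~3--7 of \cite{GMPV}, and compares the hypotheses, including a condition on the prior that is used tacitly there. Section~\ref{sec:conclusion} sums up the simplification. Complete proofs, which use no result of \cite{GMPV}, form the Supplementary material.

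\section{The probability model}\label{sec:model}

Write $\N_0=\N\cup\{0\}$. A \emph{CBP with random control functions} is given by
\begin{equation*}
Z_0=N\in\N,\qquad Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad n\in\N_0.
\end{equation*}
Here the offspring numbers $X_{nj}$ are independent and identically distributed (i.i.d.) with law $p=\{p_k\}_{k\in\N_0}$. The $\N_0$-valued control processes $\{\phi_n(k)\}_{k\in\N_0}$, $n\in\N_0$, have the same one-dimensional laws and are independent of each other and of the offspring numbers. We suppose that $P[Z_n\to\infty]>0$.

The whole family tree is observed up to generation $n$. The number of progenitors seen so far and their empirical offspring law $\hat p_n=\{\hat p_{k,n}\}_{k\in\N_0}$ are
\begin{equation*}
\Delta_{n-1}=\sum_{l=0}^{n-1}\phi_l(Z_l),\qquad
\hat p_{k,n}=\frac{1}{\Delta_{n-1}}\sum_{l=0}^{n-1}\sum_{j=1}^{\phi_l(Z_l)}\mathbf 1_{\{X_{lj}=k\}}.
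\end{equation*}

\begin{prop}\label{prop:lln}
Almost surely (a.s.) on $\{Z_n\to\infty\}$, one has $\Delta_{n-1}\to\infty$ and $\|\hat p_n-p\|_1\to0$.
\end{prop}

In \cite{GMPV} this fact is taken from \cite{EM}, under growth conditions labelled (H4). To keep the paper self-contained we prove it in Section~\ref{ap:lln}, without those conditions.

\section{Bayesian estimators based on disparities}\label{sec:method}

Let $\Gamma$ be the set of probability laws on $\N_0$, and let $\{p(\theta):\theta\in\Theta\}\subseteq\Gamma$ be a model indexed by a Borel set $\Theta\subseteq\R$. The true law $p$ need not belong to it. A strictly convex function $G$ on $[-1,\infty)$ with $G(0)=0$ defines the \emph{disparity}
\begin{equation*}
D(q,\theta)=\sum_{k:\,p_k(\theta)>0}G\left(\frac{q_k}{p_k(\theta)}-1\right)p_k(\theta),\qquad q\in\Gamma,\ \theta\in\Theta.
\end{equation*}
As in \cite[Section~4]{GMPV}, each $D(q,\cdot)$ is assumed to be twice differentiable, and $\ddot D$ denotes the second derivative. We write $T(q)$ for the minimizer of $D(q,\cdot)$. The \emph{minimum disparity estimator} (MDE) is $\hat\theta_n=T(\hat p_n)$.

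Let $\pi$ be a prior probability density on $\Theta$, extended by zero to $\R$. The \emph{$D$-posterior density} at $q\in\Gamma$ is
\begin{equation*}
\pi_D^n(\theta|q)=\frac{e^{-\Delta_{n-1}D(q,\theta)}\pi(\theta)}{\int_\Theta e^{-\Delta_{n-1}D(q,u)}\pi(u)\,du},\qquad\theta\in\Theta.
\end{equation*}
Two point estimators are attached to it:
\begin{itemize}
\item the \emph{expectation a $D$-posteriori} (EDAP), $\theta_n^{*D}=\int_\Theta\theta\,\pi_D^n(\theta|\hat p_n)\,d\theta$;
\item the \emph{maximum a $D$-posteriori} (MDAP), $\theta_n^{+D}$, by which we mean any measurable choice of a maximizer of $\pi_D^n(\cdot|\hat p_n)$.
\end{itemize}

\section{Asymptotic properties}\label{sec:asymptotic}

In this section we state the pointwise bound and its consequences; the proofs are in Section~\ref{ap:asymp}. Our assumptions carry the letter A, and labels with the letter H refer to \cite{GMPV}.

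\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A:sep} The minimizer $\theta_p=T(p)$ exists and is interior to $\Theta$. For every $\eta>0$ there is $\rho>0$ such that $D(p,\theta)-D(p,\theta_p)\geq\rho$ whenever $\theta\in\Theta$ and $|\theta-\theta_p|>\eta$.
\item\label{A:disp} The disparity and the MDE satisfy:
\begin{enumerate}[label=(\alph*)]
\item for some $C>0$ and all $q,q'\in\Gamma$, $\sup_\theta|D(q,\theta)-D(q',\theta)|\leq C\|q-q'\|_1$;
\item $I:=\ddot D(p,\theta_p)>0$ and, a.s.\ on $\{Z_n\to\infty\}$, $\ddot D(\hat p_n,\theta)\to I$ as $(n,\theta)\to(\infty,\theta_p)$;
\item $\hat\theta_n\to\theta_p$ a.s.\ on $\{Z_n\to\infty\}$.
\end{enumerate}
\item\label{A:prior} The prior density is continuous and positive at $\theta_p$.
\item\label{A:moment} $\int|\theta|\pi(\theta)\,d\theta<\infty$.
\item\label{A:clt} $\Delta_{n-1}^{1/2}(\hat\theta_n-\theta_p)\xrightarrow{d}N(0,I^{-1})$ under $P[\,\cdot\,|Z_n\to\infty]$.
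\end{enumerate}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item All of these except \ref{A:prior} are stated hypotheses of \cite[Theorem~4]{GMPV}. Indeed, \ref{A:sep} is the condition $p\in\Gamma^*$ together with (H5)(c), assumptions \ref{A:disp} and \ref{A:clt} make up (H6), and \ref{A:moment} is the standing assumption (H2).

\item Condition \ref{A:prior} is missing from the printed statement of that theorem, but its proof uses both the continuity of $\pi$ and $\pi(\theta_p)\neq0$. Neither can be omitted. Take a prior supported on an interval $[\theta_p,\theta_p+\eta]\subseteq\Theta$. It can be chosen positive at $\theta_p$, or continuous there, and the other hypotheses are unaffected. If $\hat\theta_n\leq\theta_p$, the posterior gives no mass to $\{\theta<\hat\theta_n\}$, so its $L^1$ distance from any normal density centred at $\hat\theta_n$ is at least $1/2$. By \ref{A:clt}, the conditional probability that $\hat\theta_n\leq\theta_p$ tends to $1/2$, and the conclusion fails. Thus \ref{A:prior} has to be read as part of the original statement.
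\end{enumerate}
\end{remark}

Let $\overline\pi_n$ be the density of $t=\Delta_{n-1}^{1/2}(\theta-\hat\theta_n)$ when $\theta$ has density $\pi_D^n(\cdot|\hat p_n)$. Let $\varphi$ and $\varphi_n$ be the centred normal densities with variances $I^{-1}$ and $\ddot D(\hat p_n,\hat\theta_n)^{-1}$, respectively. Define the weight
\begin{equation*}
M_n(t)=e^{-It^2/4}+\frac{1}{\Delta_{n-1}}\,\pi\bigg(\hat\theta_n+\frac{t}{\Delta_{n-1}^{1/2}}\bigg),\qquad t\in\R.
\end{equation*}

\begin{thm}\label{thm:bound}
Assume \ref{A:sep}--\ref{A:prior}. Then, a.s.\ on $\{Z_n\to\infty\}$, there are numbers $\varepsilon_n\to0$ such that, for all large $n$,
\begin{equation}\label{eq:bound}
|\overline\pi_n(t)-\varphi(t)|\leq\varepsilon_nM_n(t)\qquad\text{for every }t\in\R.
\end{equation}
\end{thm}

Consequently, $\overline\pi_n-\varphi$ tends to zero in every monotone norm in which $M_n$ stays bounded. This gives the main theorem. Parts (i)--(iii) below are Theorem~4 of \cite{GMPV}. Part (iv) is its Theorem~6, without the three derivatives of the prior required there.

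\begin{thm}\label{thm:bvm}
Assume \ref{A:sep}--\ref{A:prior}. Then, a.s.\ on $\{Z_n\to\infty\}$:
\begin{enumerate}[label=(\roman*)]
\item $\int|\overline\pi_n(t)-\varphi(t)|\,dt\to0$.
\item $\int|t|\,|\overline\pi_n(t)-\varphi(t)|\,dt\to0$, provided that \ref{A:moment} holds.
\item $\int|\overline\pi_n(t)-\varphi_n(t)|\,dt\to0$.
\item $\sup_{t}|\overline\pi_n(t)-\varphi(t)|\to0$, provided that $\pi$ is bounded.
\end{enumerate}
\end{thm}

The behaviour of the two estimators, which is the content of Theorems~5 and~7 of \cite{GMPV}, follows.

\begin{thm}\label{thm:est}
Assume \ref{A:sep}--\ref{A:prior}.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{A:moment}, $\Delta_{n-1}^{1/2}(\theta_n^{*D}-\hat\theta_n)\to0$ a.s.\ on $\{Z_n\to\infty\}$.
\item If $\pi$ is bounded and the MDAP exists for all large $n$, then $\Delta_{n-1}^{1/2}(\theta_n^{+D}-\hat\theta_n)\to0$ a.s.\ on $\{Z_n\to\infty\}$.
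\item If \ref{A:clt} also holds, then $\Delta_{n-1}^{1/2}(\theta_n^{*D}-\theta_p)$ in case (i), and $\Delta_{n-1}^{1/2}(\theta_n^{+D}-\theta_p)$ in case (ii), converge in distribution to $N(0,I^{-1})$ under $P[\,\cdot\,|Z_n\to\infty]$.
\end{enumerate}
\end{thm}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item For a regular identifiable model with $p=p(\theta_0)$, and with the normalization $G'(0)=0$, $G''(0)=1$, one has $\theta_p=\theta_0$ and $I$ is the Fisher information (see \cite{Lindsay,MDE}). Part (iii) is then the assertion of efficiency.

\item The further conditions of \cite[Theorem~7]{GMPV} serve only to define the MDAP. Under them $\Theta$ is closed, the posterior density is continuous, and its maximization is confined to a compact set, so a maximizer exists; it is also assumed unique. It is then measurable, since it lies in a compact set $K\subseteq\Theta$ exactly when the suprema of the density over $K$ and over $\Theta$ agree, and these can be taken over countable dense subsets.
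\end{enumerate}
\end{remark}

Finally, the argument applies unchanged to the $D$-posterior at a fixed law. This yields Theorem~3 of \cite{GMPV}, which has a separate proof in that paper.

\begin{thm}\label{thm:fixed}
Let $q\in\Gamma$. Suppose that \ref{A:sep} and \ref{A:prior} hold with $q$ and $T(q)$ in place of $p$ and $\theta_p$, and that $\ddot D(q,\cdot)$ is continuous and positive at $T(q)$. Under \ref{A:moment}, the mean of $\pi_D^n(\cdot|q)$ is $T(q)+o(\Delta_{n-1}^{-1/2})$ a.s.\ on $\{Z_n\to\infty\}$. If $\pi$ is bounded, the same holds for any sequence of maximizers of $\pi_D^n(\cdot|q)$.
\end{thm}

\section{Concluding remark}\label{sec:conclusion}

In \cite{GMPV}, centre and tail estimates are carried out for the $L^1$ norm, again for the first moment, again for the supremum norm with an expansion of the prior, and again for a fixed law. The scheme of \cite{Miller} shortens the first of these. Here all four come from \eqref{eq:bound}, whose proof uses Taylor's formula once and separation once. The only integrals to be evaluated are those of a Gaussian function and of the prior. We have not revisited the robustness results in Section~5 of \cite{GMPV}.

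\section{Supplementary material}

\subsection{Proof of the consistency of the empirical offspring law}\label{ap:lln}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Since $Z_{l+1}>0$ forces $\phi_l(Z_l)\geq1$, we have $\Delta_{n-1}\to\infty$ on $\{Z_n\to\infty\}$.

For the second claim we use the standard device behind the random walk representation of a branching process (cf.\ \cite{Dwass}). Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $p$ and independent of the controls, and give each successive progenitor the first unused $\xi_i$ as its number of offspring. This does not change the law of the family tree. Indeed, in both constructions a finite history with generation sizes $z_l$, progenitor counts $m_l$ and offspring numbers $x_{lj}$ has probability $\prod_l\big(P[\phi_l(z_l)=m_l]\prod_{j\leq m_l}p_{x_{lj}}\big)$. Now $\hat p_n$ is the empirical law of $\xi_1,\dots,\xi_{\Delta_{n-1}}$. By the strong law of large numbers, $\hat p_{k,n}\to p_k$ for all $k$, a.s.\ on $\{Z_n\to\infty\}$. To finish, let $n\to\infty$ and then $L\to\infty$ in
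\begin{equation*}
\|\hat p_n-p\|_1=2\sum_k(p_k-\hat p_{k,n})^+\leq2\sum_{k\leq L}|p_k-\hat p_{k,n}|+2\sum_{k>L}p_k.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of the asymptotic properties}\label{ap:asymp}

Put $s_n=\Delta_{n-1}^{1/2}$, $f_n=D(\hat p_n,\cdot)$ and $f=D(p,\cdot)$. By Proposition~\ref{prop:lln} and \ref{A:disp}, almost every sample path in $\{Z_n\to\infty\}$ satisfies
\begin{equation}\label{eq:path}
s_n\to\infty,\qquad\hat\theta_n\to\theta_p,\qquad\sup_\Theta|f_n-f|\to0,\qquad\lim_{(n,\theta)\to(\infty,\theta_p)}f_n''(\theta)=I.
\end{equation}
We fix such a path and take $n$ large. We shall use the elementary limit
\begin{equation}\label{eq:gauss}
\sup_{t\in\R}\frac{|ae^{-bt^2/2}-e^{-It^2/2}|}{e^{-It^2/4}}=\sup_{0<y\leq1}|ay^{2b/I-1}-y|\longrightarrow0\quad\text{as }(a,b)\to(1,I),
\end{equation}
which holds because $(a,c,y)\mapsto ay^c$ is uniformly continuous on $[\frac12,2]^2\times[0,1]$.

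\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The densities $\overline\pi_n$ and $\varphi$ are proportional, respectively, to
\begin{equation*}
h_n(t)=\frac{\pi(\hat\theta_n+t/s_n)}{\pi(\theta_p)}\,e^{-s_n^2[f_n(\hat\theta_n+t/s_n)-f_n(\hat\theta_n)]}\qquad\text{and}\qquad h(t)=e^{-It^2/2},
\end{equation*}
where $h_n(t)=0$ if $\hat\theta_n+t/s_n\notin\Theta$. We claim that
\begin{equation*}
\delta_n:=\sup_{t\in\R}\frac{|h_n(t)-h(t)|}{M_n(t)}\to0.
\end{equation*}
Otherwise there are points $t_n$ such that $r_n=|h_n(t_n)-h(t_n)|/M_n(t_n)$ is bounded away from $0$ along a subsequence. Put $x_n=\hat\theta_n+t_n/s_n$. Along a further subsequence, one of the following two cases occurs.

\smallskip
\emph{Case 1: $x_n\to\theta_p$.} The segment joining $\hat\theta_n$ and $x_n$ is eventually interior to $\Theta$, and then $f_n'(\hat\theta_n)=0$. By Taylor's formula, for some $\zeta_n$ on this segment,
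\begin{equation*}
h_n(t_n)=a_ne^{-b_nt_n^2/2},\qquad a_n=\frac{\pi(x_n)}{\pi(\theta_p)}\to1,\qquad b_n=f_n''(\zeta_n)\to I.
\end{equation*}
Since $M_n(t)\geq e^{-It^2/4}$, \eqref{eq:gauss} gives $r_n\to0$.

\smallskip
\emph{Case 2: $|x_n-\theta_p|>\eta$ for a fixed $\eta>0$.} Then $|t_n|\to\infty$. Take $\rho$ from \ref{A:sep}. As $\hat\theta_n$ minimizes $f_n$, for large $n$ with $x_n\in\Theta$ we have
\begin{equation*}
f_n(x_n)-f_n(\hat\theta_n)\geq f_n(x_n)-f_n(\theta_p)\geq\rho-2\sup_\Theta|f_n-f|\geq\rho/2.
\end{equation*}
Since $M_n(t_n)=e^{-It_n^2/4}+\pi(x_n)/s_n^2$, it follows, whether or not $x_n\in\Theta$, that
\begin{equation*}
r_n\leq\frac{h_n(t_n)}{M_n(t_n)}+\frac{h(t_n)}{M_n(t_n)}\leq\frac{s_n^2e^{-\rho s_n^2/2}}{\pi(\theta_p)}+e^{-It_n^2/4}\to0.
\end{equation*}

Both cases give a contradiction, so the claim holds. It remains to normalize. Let $K_n=\int h_n$ and $K=\int h>0$. The integrals $\int M_n=\int e^{-It^2/4}dt+1/s_n$ are bounded, so $|K_n-K|\leq\delta_n\int M_n\to0$. Since $h\leq M_n$,
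\begin{equation*}
|\overline\pi_n-\varphi|=\left|\frac{h_n}{K_n}-\frac hK\right|\leq\left(\frac{\delta_n}{K_n}+\left|\frac1{K_n}-\frac1K\right|\right)M_n,
\end{equation*}
and the factor in parentheses tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
We have just seen that $\int M_n$ is bounded. Under the provisos of (ii) and (iv), respectively, so are
\begin{equation*}
\int|t|M_n(t)\,dt=\frac4I+\int|\theta-\hat\theta_n|\pi(\theta)\,d\theta\qquad\text{and}\qquad\sup M_n\leq1+\frac{\sup\pi}{s_n^2}.
\end{equation*}
Thus \eqref{eq:bound} gives (i), (ii) and (iv). Next, \eqref{eq:gauss} with $b=f_n''(\hat\theta_n)$ and $a=(b/I)^{1/2}$ shows that $|\varphi_n(t)-\varphi(t)|\leq o(1)\,e^{-It^2/4}$ uniformly in $t$. Hence (iii) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) Since $\varphi$ is centred, $s_n(\theta_n^{*D}-\hat\theta_n)=\int t\,(\overline\pi_n(t)-\varphi(t))\,dt$, which tends to $0$ by Theorem~\ref{thm:bvm}(ii).

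(ii) The point $\tau_n=s_n(\theta_n^{+D}-\hat\theta_n)$ maximizes $\overline\pi_n$, so $\overline\pi_n(\tau_n)\geq\overline\pi_n(0)$. By Theorem~\ref{thm:bvm}(iv),
\begin{equation*}
\varphi(0)\big(1-e^{-I\tau_n^2/2}\big)=\varphi(0)-\varphi(\tau_n)\leq2\sup|\overline\pi_n-\varphi|\to0,
\end{equation*}
and therefore $\tau_n\to0$.

(iii) Combine (i) or (ii) with \ref{A:clt} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $f_n=f=D(q,\cdot)$, replace both $\hat\theta_n$ and $\theta_p$ by $T(q)$, and put $I=\ddot D(q,T(q))$. Then \eqref{eq:path} holds. The proofs of Theorems~\ref{thm:bound}, \ref{thm:bvm} and \ref{thm:est}(i)--(ii) used \ref{A:disp} only through \eqref{eq:path}, so they apply word for word.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY} P.J. Bickel and J.A. Yahav. Some contributions to the asymptotic theory of Bayes solutions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 11:257--276, 1969.

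\bibitem{Brunel} V.-E. Brunel. Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256, 2026.

\bibitem{CH} V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. \emph{Journal of Econometrics}, 115:293--346, 2003.

\bibitem{Dwass} M. Dwass. The total progeny in a branching process and a related random walk. \emph{Journal of Applied Probability}, 6:682--686, 1969.

\bibitem{GR} J.K. Ghosh and R.V. Ramamoorthi. \emph{Bayesian Nonparametrics}. Springer, 2003.

\bibitem{EM} M. Gonz\'alez, C. Minuesa, and I. del Puerto. Maximum likelihood estimation and expectation-maximization algorithm for controlled branching processes. \emph{Computational Statistics and Data Analysis}, 93:209--227, 2016.

\bibitem{MDE} M. Gonz\'alez, C. Minuesa, and I. del Puerto. Minimum disparity estimation in controlled branching processes. \emph{Electronic Journal of Statistics}, 11:295--325, 2017.

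\bibitem{GMPV} M. Gonz\'alez, C. Minuesa, I. del Puerto, and A.N. Vidyashankar. Robust estimation in controlled branching processes: Bayesian estimators via disparities. arXiv:1802.05917. Numbering refers to the version of February 2018.

\bibitem{CBP} M. Gonz\'alez, I. del Puerto, and G.P. Yanev. \emph{Controlled Branching Processes}. ISTE and Wiley, 2018.

\bibitem{HJ} C.C. Heyde and I.M. Johnstone. On asymptotic posterior normality for stochastic processes. \emph{Journal of the Royal Statistical Society, Series B}, 41:184--189, 1979.

\bibitem{HV} G. Hooker and A.N. Vidyashankar. Bayesian model robustness via disparities. \emph{TEST}, 23:556--584, 2014.

\bibitem{LS} J. Lee and J. Song. Robust Bayesian estimation in conditionally heteroscedastic time series models. arXiv:2602.06360, 2026.

\bibitem{Lindsay} B.G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22:1081--1114, 1994.

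\bibitem{Miller} J.W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research}, 22(168):1--53, 2021.

\bibitem{Petrov} V.V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\end{thebibliography}

\end{document}
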